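# Gradient Noise Can Make In-context Learning Permanent in a Gated Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan, Chen, György and Schuurmans explain the transience of in-context learning with a gate that mixes an in-weight and an in-context predictor. They prove sublinear regret for a bi-level update that trains the two predictors separately. We determine how far this guarantee extends to end-to-end stochastic gradient descent (SGD). We consider finitely many prompts, noisy binary labels, logistic parameters, and a fixed in-context predictor that is strictly worse than the best in-weight one.

The answer depends on the step sizes $\eta_t$ through $t\eta_t^2$. If $\sum_t\eta_t=\infty$ and $\limsup t\eta_t^2<4$, SGD reaches the optimal risk almost surely on every instance. If the steps are nonincreasing and $o(1/\log t)$, and $\liminf t\eta_t^2$ exceeds an absolute constant, there is an instance on which, with positive probability, one prompt is answered in-context forever and the regret is linear. For $\eta_t=\lambda t^{-\gamma}$ with $0<\gamma<1/2$ and any $\lambda>0$, this probability can be made arbitrarily close to one. The bi-level update succeeds with all of these schedules.

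## 1 Introduction

A sequence model can predict a label from examples in its prompt, which is in-context learning (ICL), or from what its parameters have stored, which is in-weight learning (IWL). Singh et al. (2023) observed that transformers can acquire ICL and lose it again later in training.

Chan et al. (2025) proposed a simple explanation. A gate chooses between an in-weight (IW) and an in-context (IC) predictor, and moves to the former once it has become the more accurate. Their Proposition 2 bounds the regret against the best IW predictor by the regrets of the gate and of the IW learner. With standard online learners they obtain $O(\sqrt{KN})$ for $K$ prompts and $N$ samples.

That analysis uses a bi-level update, in which each predictor is trained on its own loss. It is introduced as a simplification of the usual procedure, in which all parameters follow the gradient of the loss of the mixture. We ask when the guarantee survives without this simplification.

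**Contributions.** For binary labels, logistic parameters and a fixed, strictly suboptimal IC predictor, we locate the boundary at $\eta_t\asymp1/\sqrt t$, up to a constant factor.

- We construct instances on which end-to-end SGD, started at zero with slowly decaying steps, keeps the IC predictor on one prompt forever (Proposition 2 and Corollary 1). Its regret is linear.
- We prove that non-summable steps with $\limsup t\eta_t^2<4$ reach the optimal risk on every instance (Proposition 3). The risk is nonconvex, and the steps need not be square-summable.
- We show that eventual convergence does not restore the rate. With $O(\log N)$ prompts, every nonincreasing schedule with a first step below $c/\log N$, for a small constant $c$, has regret at least $N/400$ with high probability (Corollary 2).

**Additional related work.** Nguyen and Reddy (2025) explain transience through learning speeds and regularization in an additive model. Musat et al. (2026) show that an IW circuit can starve an IC circuit of gradient. Cagnetta and Christensen (2026) derive transience from the growth of the corpus in a topic model.

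The closest work on gates is that of Xu et al. (2026), who study gradient flow for softmax routing. They show that a suppressed expert in a two-expert model recovers in time inversely proportional to its weight. They also show that collapse is temporary in a square-loss model with trainable experts. G. Li et al. (2023) prove exponential, but finite, delays for softmax policy gradient. In our construction, sampling noise prevents recovery altogether.

Two ideas in the construction come from earlier work. SGD drifts at order $\eta^2$ along a manifold of minimizers (Blanc et al., 2020; Damian et al., 2021; Z. Li et al., 2022), and finite steps break the conservation laws of gradient flow (Kunin et al., 2021).

Noise is also known to attract constant-step SGD to saddles or maxima when it outweighs their curvature (Ziyin et al., 2022; Chen et al., 2023). With vanishing steps, SGD avoids strict saddles under suitable assumptions (Mertikopoulos et al., 2020). Our trap lies at infinity in parameter space and holds with arbitrarily small, vanishing steps. Lamberton et al. (2004) found a step-size threshold for the two-armed bandit algorithm, which can fail by moving against its mean drift. In our example the mean drift of the gate keeps it closed, because noise holds the IW predictor away from its target.

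## 2 Theoretical analysis

We first fix the model, then give the construction, and finally prove a converse. All proofs are in Appendix A.

### 2.1 Setting

We use the tabular model of Chan et al. with labels in $\{0,1\}$, and identify a distribution with the probability it assigns to label 1.

**Data-generating process.** There are finitely many prompts, each consisting of a context and a query. Prompt $j$ has probability $P_j>0$ and query $x_j$. Given the prompt, the label is Bernoulli with mean $p_{x_j}\in(0,1)$. The training examples $(j_t,y_t)$ are i.i.d.

**Predictors.** Let $\sigma$ be the logistic function. The IW predictor is $g_x=\sigma(\theta_x)$, with one parameter per query. The IC predictor outputs a fixed $h_j\in(0,1)$ on prompt $j$. The gate is $\alpha_j=\sigma(a_j)$, with one parameter per prompt. The model predicts
$$f_j=\alpha_jg_{x_j}+(1-\alpha_j)h_j .$$
An *instance* is a choice of these data with $h_j\ne p_{x_j}$ for every $j$. Thus the best IW predictor is strictly better than the IC predictor on every prompt.

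Let $\ell$ be the cross-entropy loss and $z=(\theta,a)$. The excess risk and the regret are
$$R(z)=\sum_jP_j\,\mathrm{KL}(p_{x_j}\Vert f_j),\qquad \mathrm{Reg}_N=\sum_{t=1}^NR(z_{t-1}).$$
The expected regret against the best IW predictor in hindsight is at least $\mathbb E\,\mathrm{Reg}_N$.

**Training.** Fix deterministic steps $\eta_t>0$ and write $\tau_t=\sum_{s\le t}\eta_s$. *End-to-end SGD* starts at $z_0=0$ and takes a gradient step on $\ell(f_{j_t},y_t)$. On an example $(j,y)$, dropping the query index, the increments are
$$\Delta\theta=-\eta_t\,\ell'\,\alpha_jg(1-g),\qquad \Delta a_j=\eta_t\,\ell'\,\alpha_j(1-\alpha_j)(h_j-g),\qquad \ell'=\frac{f_j-y}{f_j(1-f_j)}.\tag{1}$$
*Bi-level SGD* is Algorithm 1 of Chan et al. with gradient steps in the same parameters:
$$\Delta\theta=-\eta_t(g-y),\qquad \Delta a_j=\eta_t\,\alpha_j(1-\alpha_j)\big(\ell(h_j,y)-\ell(g,y)\big).$$
The logistic parameters by themselves do not prevent transience.

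**Proposition 1.** *If $\tau_t\to\infty$ and $\eta_t\log t\to0$, then on every instance bi-level SGD satisfies $g_x\to p_x$ and $\alpha_j\to1$ for all queries $x$ and prompts $j$, almost surely.*

### 2.2 An instance on which ICL persists

Fix a context length $L$ and put $K=2^L$. The instance $\mathcal D_L$ has four inputs. The query is always $x$, with $p_x=1/3$. Two inputs always carry label 1, and the fourth always carries label 0.

- With probability $1/5$, the context consists of $L$ copies of the fourth input. This is prompt $0$.
- Otherwise the context is a uniformly random sequence of the two inputs with label 1. These are prompts $1,\dots,K$.

The IC predictors of Chan et al. output a smoothed convex combination of the context labels. With smoothing parameter $1/4$, all of them give $h_0=1/4$ and $h_j=3/4$ for $j\ge1$. Training the IC predictor would therefore change nothing on this instance.

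**Proposition 2.** *There are absolute constants $c,C,\Lambda>0$ with the following property. Let $K\ge C$ and $N\in\mathbb N\cup\{\infty\}$. Suppose that the steps are nonincreasing, $\eta_1\le c$, and*
$$t\eta_t^2\ge\Lambda\qquad\text{whenever } e^{cK}<t\le N.\tag{2}$$
*Then, with probability at least $1-C\eta_1-CK^2\sum_{t\le N}e^{-c/\eta_t}$, end-to-end SGD on $\mathcal D_L$ satisfies*
$$R(z_t)\ge\frac1{400}\qquad\text{and}\qquad\alpha_0(t)\le\frac{C}{1+\tau_t}\qquad\text{for all }t\le N.$$

The proof is built around the quantity
$$I=G(\theta)+\sum_{j=1}^KA(a_j),\qquad G(\theta)=\tfrac12\theta-\tfrac34e^{-\theta}-\tfrac14e^{\theta},\qquad A(a)=a+e^a.\tag{3}$$
Every update on a prompt $j\ge1$ preserves $I$ to first order, whatever the label.

Informally, the mechanism is as follows. Prompts $1,\dots,K$ initially predict too high a value. Each of their gates is updated rarely, so the shared IW predictor makes the correction and falls below both $1/3$ and $1/4$. It is then worse than the IC predictor on prompt 0, whose gate closes.

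To recover, the model must increase $I$ by order $K$. The closed gate contributes at most order $1/t$ at step $t$. Before recovery is possible, the model must cross a region in which every other prompt decreases $I$ by order $\eta_t^2$. Under (2), the second effect is the stronger one.

The next result removes the restriction on the first step.

**Corollary 1.** *Suppose that the steps are nonincreasing, $\eta_t\log t\to0$, and $\liminf t\eta_t^2>5\Lambda$. There is an instance on which, with positive probability, end-to-end SGD has a gate tending to zero and $\inf_tR(z_t)>0$. If $\eta_t=\lambda t^{-\gamma}$ with $\lambda>0$ and $0<\gamma<1/2$, the instance can be chosen to make this probability arbitrarily close to one.*

Condition (2) is empty when $N\le\exp(c\,2^L)$, a horizon doubly exponential in the context length. This gives a lower bound with no assumption on the rate of decay.

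**Corollary 2.** *For every large $N$ there is $L=\log_2\log N+O(1)$ such that, for every nonincreasing schedule with $\eta_1\le c/(2\log N)$, end-to-end SGD on $\mathcal D_L$ has $\mathrm{Reg}_N\ge N/400$ with probability $1-O(1/\log N)$.*

Here $K=O(\log N)$. These schedules therefore admit no regret bound of the form $\mathrm{poly}(K)\,N^{\beta}$ with $\beta<1$.

### 2.3 Step sizes for which end-to-end training succeeds

The lower bound on $t\eta_t^2$ in Corollary 1 cannot be weakened by more than a constant factor, whatever instance is used.

**Proposition 3.** *If $\tau_t\to\infty$ and $\limsup t\eta_t^2<4$, then on every instance end-to-end SGD satisfies $f_j\to p_{x_j}$ for all $j$, almost surely. In particular, no gate tends to zero and $\mathrm{Reg}_N=o(N)$.*

We do not claim that the gates tend to one, since a proper mixture can also be optimal.

For $\eta_t=\lambda t^{-\gamma}$, the results combine as follows.

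| Schedule | End-to-end SGD |
|---|---|
| $0<\gamma<1/2$ | Linear regret on some instance, with probability as close to one as desired |
| $\gamma=1/2$, $\lambda>\sqrt{5\Lambda}$ | Linear regret on some instance, with positive probability |
| $\gamma=1/2$, $\lambda<2$ | Sublinear regret on every instance, almost surely |
| $1/2<\gamma\le1$ | Sublinear regret on every instance, almost surely |

By Proposition 1, bi-level SGD has sublinear regret in all four cases.

## 3 Conclusion

In the binary gated model, a better IW predictor makes ICL transient under bi-level training. Under end-to-end SGD this is not enough. Noise from well-fitted prompts can keep the IW predictor biased, and another prompt then stays in-context forever. The critical scale of the step sizes is $1/\sqrt t$.

We have not determined the exact critical constant, or whether Proposition 3 extends to more classes or to a trained IC predictor. For constant steps our lower bound covers only finite horizons. We make no claim about adaptive optimizers or full transformers.

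## References

- M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. *COLT*, 2020.
- F. Cagnetta, C. L. Christensen. In-context learning before specialisation: Theory of learning in a solvable topic model. arXiv:2610.21901, 2026.
- B. Chan, X. Chen, A. György, D. Schuurmans. Toward understanding in-context vs. in-weight learning. *ICLR*, 2025. arXiv:2410.23042.
- F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023.
- A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.
- D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.
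- D. Lamberton, G. Pagès, P. Tarrès. When can the two-armed bandit algorithm be trusted? *Annals of Applied Probability*, 2004.
- G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.
- P. Mertikopoulos, N. Hallak, A. Kavis, V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. *NeurIPS*, 2020.
- T. Musat, T. Pimentel, N. Zucchet, T. Hofmann. Invariant learning dynamics of transformers in inductive reasoning tasks. arXiv:2607.11875, 2026.
- A. Nguyen, G. Reddy. Differential learning kinetics govern the transition from memorization to generalization during in-context learning. *ICLR*, 2025.
- A. Singh, S. Chan, T. Moskovitz, E. Grant, A. Saxe, F. Hill. The transient nature of emergent in-context learning in transformers. *NeurIPS*, 2023.
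- D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
- S. Xu, M. Deng, T. Zeng. Softmax routing dynamics in mixture-of-experts models: Collapse and recovery. arXiv:2610.39442, 2026.
- L. Ziyin, B. Li, J. B. Simon, M. Ueda. SGD with a constant large learning rate can converge to local maxima. arXiv:2107.11774; *ICLR*, 2022.

## A Proofs

We write $\Delta$ for the increment at step $t$ and $\eta=\eta_t$. Expectations of increments are conditional on the past $\mathcal F_{t-1}$. Given prompt $j$, the mean of $\ell'$ is $r(f_j)$, where
$$r(f)=\frac{f-p}{f(1-f)},\qquad r'(f)=\frac p{f^2}+\frac{1-p}{(1-f)^2}\ge1 .$$
The probability assigned to the observed label is $1/|\ell'|$, so (1) gives $|\Delta\theta|,|\Delta a_j|\le\eta$.

For $y=1$, the loss is minus the log-sum-exp of $\log\sigma(a_j)+\log\sigma(\theta)$ and $\log\sigma(-a_j)+\log h_j$. The case $y=0$ is similar. Hence the gradient and Hessian of each sample loss are bounded by absolute constants.

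### A.1 Proof of Proposition 2

Put $p=1/3$, $h=3/4$ and $\delta=1/100$. Indices $j,k$ range over $1,\dots,K$. The constants $c,C$ are absolute and may change from line to line. We take $K$ larger, and $\eta_1$ smaller, than suitable absolute constants.

**Lemma 1.** *Let $w_t>0$ be deterministic and nonincreasing, and let $\kappa,d>0$. Let $\xi_t$ be adapted, with $|\xi_t|\le1/\kappa$ and $\mathbb E[\xi_t\mid\mathcal F_{t-1}]\le-\kappa\,\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]$. Then*
$$\mathbb P\Big(\exists\, s\le t\le N:\ \sum_{i=s}^tw_i\xi_i\ge d\Big)\le\sum_{s\le N}e^{-\kappa d/w_s}.$$

*Proof.* Fix $s$. We have $e^x\le1+x+x^2$ for $|x|\le1$, and $w_i/w_s\le1$ for $i\ge s$. Hence $\exp\big((\kappa/w_s)\sum_{i=s}^tw_i\xi_i\big)$ is a supermartingale in $t$. Apply Ville's inequality and sum over $s$. ∎

**Lemma 2.** *There is an absolute constant $T$ such that, with $m=\inf\{t:\tau_t\ge T\}$, the following holds with probability at least $1-C\eta_1$. For all $t\le m$ and all $j\ge1$, $|a_j|\le\delta/4$. At time $m$, if it is finite, $g\le0.21$ and $e^{-a_0}\ge100$.*

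*Proof.* Freeze $a_1,\dots,a_K$ at zero and consider the mean dynamics, started at zero:
$$\dot\theta=-g(1-g)\Big[\tfrac25\,r\big(\tfrac g2+\tfrac38\big)+\tfrac15\alpha_0\,r(f_0)\Big],\qquad \dot a_0=\tfrac15\alpha_0(1-\alpha_0)\big(\tfrac14-g\big)r(f_0).$$
If $g\ge1/5$, then $r(g/2+3/8)\ge0.56$ and $r(f_0)\ge r(1/5)=-5/6$, so the bracket exceeds $0.05$. Thus $g$ reaches $1/5$ in finite time and never exceeds it again.

From then on $f_0\le1/4$, so $\dot a_0\le-c\,\alpha_0(1-\alpha_0)$ and $a_0\to-\infty$. Choose $T$ such that $g\le1/5$ and $e^{-a_0}\ge200$ from time $T$ onward.

Now consider SGD, and fix $\zeta\in(0,\delta/4]$. Up to time $m$,
$$|a_j|\le\sum_{t\le m}\eta_t\mathbf 1\{j_t=j\}.$$
This sum has mean at most $(T+1)/K$ and variance at most $(T+1)\eta_1/K$. For $K\ge2(T+1)/\zeta$, Chebyshev's inequality and a union bound give $\max_j|a_j|\le\zeta$, except with probability $C\eta_1/\zeta^2$.

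By Doob's inequality, the martingale part of $(\theta,a_0)$ also stays below $\zeta$ in norm up to time $m$, except with probability $C\eta_1/\zeta^2$. On these events, Gronwall's inequality puts $(\theta,a_0)$ within $C(\zeta+\eta_1)$ of the mean dynamics at time $\tau_t$, for all $t\le m$. Take $\zeta$ to be a small absolute constant. ∎

**A trapping region.** Work on the event of Lemma 2. For $t\le m$ we have $f_j\ge(1-\alpha_j)h\ge0.374$, and Pinsker's inequality gives
$$R\ge\tfrac45\cdot2\,(0.04)^2>1/400 .$$
The bound on $\alpha_0$ is trivial at these times, because $\tau_t\le T+1$. We may therefore assume $m<N$.

For $t\ge m$, consider the following conditions $X\le v$. Each has an inner level $u<v$. The constant $c_0>0$ is fixed below.

| | $X$ | $u$ | $v$ |
|---|---|---|---|
| (a) | $-a_j$ | $\delta/2$ | $\delta$ |
| (b) | $a_j-a_k$ | $\delta/2$ | $\delta$ |
| (c) | $p-f_j$ | $\delta/2$ | $\delta$ |
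| (d) | $\theta$ | $\sigma^{-1}(0.23)$ | $\sigma^{-1}(0.24)$ |
| (e) | $c_0(\tau_t-\tau_m)-e^{-a_0}$ | $-100$ | $-50$ |
| (f) | $I$ | $4.6K$ | $4.8K$ |

At time $m$, every $X$ is at most its inner level. For (f), this holds because $G<0$ on $(-\infty,0]$ and $A(\delta/4)<2$.

Let $\nu$ be the first time after $m$ at which some condition fails. Since $f_j=h-\alpha_j(h-g)$, before time $\nu$ we have
$$0.497\le\alpha_j\le0.84,\qquad|\alpha_j-\alpha_k|\le\delta/4,\qquad\alpha_0\le1/51,\qquad0.245\le f_0\le0.25 .$$
Consequently $|\ell'|\le5$ and $|\Delta\theta|\le5\eta g$. On prompt 0, moreover, $|\Delta\theta|\le5\eta\alpha_0g$ and $|\Delta a_0|\le5\eta\alpha_0$.

It follows that $|\Delta X|\le C\eta$ in every row. For (e) we use $\alpha_0e^{-a_0}=1-\alpha_0$, and for (f) we use $|G'|\le C/g$ within distance one of $\theta$.

**Conditions (a)–(e).** We claim that in each of these rows, before time $\nu$,
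$$X>u\quad\Longrightarrow\quad\mathbb E[\Delta X/\eta]\le-c\,\mathbb E[(\Delta X/\eta)^2].\tag{4}$$
For the current $g$, write $\alpha=\sigma(a)$ and $f=h-\alpha(h-g)$, and define
$$\mu(a)=\alpha(1-\alpha)(h-g)\,r(f).$$
Then $\mathbb E\Delta a_j=\frac{4\eta}{5K}\mu(a_j)$ and $\mathbb E(\Delta a_j)^2\le\eta^2/K$.

*(a)* Here $\alpha_j<1/2$, so $f_j\ge3/8$ and $\mu(a_j)\ge c$. This gives (4).

*(b)* We have
$$\mu'(a)=\alpha(1-\alpha)(h-g)\big[(1-2\alpha)r(f)-\alpha(1-\alpha)(h-g)r'(f)\big].$$
On $[a_k,a_j]$, $r(f)\in[-0.05,2.3]$ and $1-2\alpha\in[-0.68,0.006]$. The first term in the bracket is thus at most $0.04$, while the subtracted term is at least $0.06$. Hence $\mu'\le-c$ on this interval. Therefore $\mathbb E\Delta X\le-c\eta/K$, while $\mathbb E(\Delta X)^2\le2\eta^2/K$.

*(c)* Here $f_j<p-\delta/2$, so $f_k\le p-\delta/4$ for all $k$. Also $f_0<p$. Hence $\mathbb E\Delta\theta\ge c\eta g$ and $\mathbb E\Delta a_j\le-c\eta/K$.

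The derivatives satisfy $\partial_\theta f_j\ge cg$ and $\partial_{a_j}f_j\le-c$. The Taylor remainder of $\Delta f_j$ is $O(\eta^2)$ when prompt $j$ is drawn and $O(\eta^2g^2)$ otherwise. For small $\eta_1$, we obtain
$$\mathbb E\Delta f_j\ge c\eta\,(g^2+1/K),\qquad\mathbb E(\Delta f_j)^2\le C\eta^2(g^2+1/K).$$

*(d)* Here $0.23<g\le0.24$, so $G(\theta)\ge-4$. By (f), for $K\ge400$ some $j$ satisfies
$$A(a_j)\le4.81<A(\sigma^{-1}(0.78)).$$
Thus every $k$ has $\alpha_k\le0.79$, which gives $f_k\ge0.339$ and $r(f_k)\ge0.02$. Since $|r(f_0)|\le1/2$,
$$\mathbb E\Delta\theta\le-\eta g(1-g)\Big[\tfrac45\cdot0.497\cdot0.02-\tfrac15\cdot\tfrac1{51}\cdot\tfrac12\Big]\le-c\eta .$$

*(e)* Since $1/4-g\ge0.01$ and $r(f_0)\le-4/9$, we have $\mathbb E\Delta a_0\le-c\eta\alpha_0$. By convexity,
$$\mathbb E\,\Delta(e^{-a_0})\ge-e^{-a_0}\,\mathbb E\Delta a_0\ge2c_0\eta$$
for an absolute constant $c_0>0$. We use this constant in the table, so that $\mathbb E\Delta X\le-c_0\eta$.

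This proves (4). For each of these conditions, apply Lemma 1 with $w_t=\eta_t$. Take $\xi_t=\Delta X_t/\eta_t$ when the event of Lemma 2 holds, $m<t\le\nu$ and $X_{t-1}>u$, and take $\xi_t=0$ otherwise.

Suppose that $X_\nu>v$, and let $s\ge m$ be the last time before $\nu$ with $X_s\le u$. Then
$$\sum_{t=s+2}^{\nu}\eta_t\xi_t=X_\nu-X_{s+1}\ge v-u-C\eta_1\ge(v-u)/2 .$$
There are $O(K^2)$ conditions. So the probability that one of (a)–(e) fails at time $\nu\le N$ is at most $CK^2\sum_{t\le N}e^{-c/\eta_t}$.

**Condition (f).** Before time $\nu$, condition (e) gives $\alpha_0(t)\le C/(1+\tau_t)$. Also $1+\tau_{t-1}\ge\tau_t\ge t\eta_t$. A step $m<t\le\nu$ on prompt 0 therefore satisfies
$$|\Delta I|\le C\eta_t\,\alpha_0(t-1)\le C_1/t.\tag{5}$$

Next consider such a step on a prompt $j\ge1$, taken from a state with $I>4.6K$. Since $G<0$, some $k$ satisfies
$$A(a_k)>4.6>A(\sigma^{-1}(0.77)).$$
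Hence $\alpha_j\ge3/4$. Condition (c) for $k$ gives $h-g\le(5/12+\delta)/0.77<0.56$. Thus $g\in[0.19,0.24]$, and $(\theta,a_j)$ lies in a fixed compact set.

The functions in (3) satisfy
$$G'(\theta)=\frac{h-g}{g(1-g)},\qquad A'(a_j)=\frac1{1-\alpha_j}.$$
By (1), $G'\Delta\theta+A'\Delta a_j=0$. Taylor's formula now gives
$$\Delta I=\frac{(\eta\ell'\alpha_j)^2}{2}\Big[\alpha_j(1-\alpha_j)(h-g)^2-g(1-g)\big(h(1-g)^2+(1-h)g^2\big)\Big]+O(\eta^3).$$
The bracket is at most
$$\tfrac3{16}(0.56)^2-0.19\cdot0.81\cdot\tfrac34(0.76)^2<-0.007 .$$
Since $|\ell'|\ge1$, for small $\eta_1$ and either label we get
$$\Delta I\le-c_1\eta_t^2.\tag{6}$$

Apply Lemma 1 with $w_t=\eta_t^2$, $\xi_t=\frac12-\mathbf 1\{j_t\ne0\}$ and $\kappa=d=1$. Except with probability $\sum_{t\le N}e^{-1/\eta_t^2}$, every interval of times up to $N$ satisfies
$$\sum\eta_t^2\,\mathbf 1\{j_t\ne0\}\ge\tfrac12\sum\eta_t^2-1 .$$
Suppose that this holds and that (f) fails at time $\nu\le N$. Let $s\ge m$ be the last time before $\nu$ with $I_s\le4.6K$. By (5) and (6),
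$$0.2K<I_\nu-I_s\le C\eta_1+c_1+\sum_{t=s+2}^{\nu}\Big(\frac{C_1}t-\frac{c_1\eta_t^2}2\Big).$$
Set $\Lambda=2C_1/c_1$. By (2), the summands with $t>e^{cK}$ are nonpositive. The others total at most $C_1(1+cK)$. If the constant $c$ in (2) is at most $1/(10C_1)$ and $K$ is large, this is a contradiction.

Hence, with the stated probability, all conditions hold from time $m$ through time $N$. Condition (e) gives the bound on $\alpha_0$. Finally, $f_0\le1/4$ and Pinsker's inequality give $R\ge\frac15\cdot2\,(1/12)^2>1/400$. ∎

### A.2 Proofs of the corollaries

*Proof of Corollary 1.* Draw an example from $\mathcal D_L$ with probability $\pi$. Otherwise draw a fixed prompt with a second query, label mean $1/3$ and IC prediction $3/4$.

Let $T_n$ be the time of the $n$th draw from $\mathcal D_L$. Conditionally on these times, the parameters of $\mathcal D_L$ follow SGD with the nonincreasing steps $\eta_{T_n}$. The sequence $T_n/n$ is a nonnegative reverse martingale with mean $1/\pi$, so for every $M>1$,
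$$\mathbb P(T_n\le Mn/\pi\text{ for all }n)\ge1-1/M.\tag{7}$$

For the first claim, take $\pi=1/2$ and a large integer $t_0$. By (7), applied after time $t_0$, with probability at least $2^{-t_0-1}$ we have $t_0<T_n\le t_0+4n$ for all $n$. On this event, for $n\ge t_0$,
$$n\eta_{T_n}^2\ge T_n\eta_{T_n}^2/5\ge\Lambda .$$
Choose $K=O(\log t_0)$ with $e^{cK}\ge t_0$. Proposition 2 then applies, with conditional failure probability at most
$$C\eta_{t_0}+CK^2\sum_{t>t_0}e^{-c/\eta_t}.\tag{8}$$
This tends to zero as $t_0\to\infty$, because eventually $e^{-c/\eta_t}\le t^{-2}$. On success, $R\ge\pi/400$ at all times. Also $\alpha_0\to0$, since $\sum_n\eta_{T_n}=\infty$.

For $\eta_t=\lambda t^{-\gamma}$, take $\pi=t_0^{-2}$ and $M=t_0$. With probability at least $1-2/t_0$, we have $t_0<T_n\le t_0^3n$ for all $n$. Then
$$n\eta_{T_n}^2\ge\lambda^2t_0^{-6\gamma}n^{1-2\gamma},$$
which exceeds $\Lambda$ once $n$ exceeds a fixed power of $t_0$. Again $K=O(\log t_0)$ suffices, and (8) tends to zero. ∎

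*Proof of Corollary 2.* Take the least $L$ with $K\ge C$ and $e^{cK}\ge N$. Condition (2) is empty, and the failure probability in Proposition 2 is at most $C\eta_1+CK^2/N=O(1/\log N)$. ∎

### A.3 Proof of Proposition 3

Parameters belonging to different queries do not interact. We therefore fix one query, let $j$ range over its prompts, and let $R$ be its share of the risk. Now $\sum_jP_j\le1$. Asymptotic statements hold almost surely, with constants that may depend on the sample path.

We use two standard facts.

**(F1)** Suppose that $\nabla R$ is bounded and Lipschitz, the gradient noise is a bounded martingale difference, $\tau_t\to\infty$, and $\eta_t\log t\to0$. Let $Z$ interpolate the iterates linearly, with $Z(\tau_t)=z_t$, and let $\varphi$ be the flow of $-\nabla R$. Then, almost surely,
$$\sup_{0\le u\le1}\Vert Z(s+u)-\varphi_u(Z(s))\Vert\to0\qquad\text{as }s\to\infty$$
(Benaïm, 1999, Propositions 4.1 and 4.4).

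**(F2)** A square-integrable martingale with predictable variation $\langle M\rangle$ satisfies $M_t=o(\langle M\rangle_t)+O(1)$ almost surely (Williams, 1991, §§12.13–12.14).

Square-integrability is automatic below, since each $z_t$ takes finitely many values.

Define
$$V(\theta)=(1-2p)\theta+pe^{-\theta}+(1-p)e^\theta,\qquad\Phi=V(\theta)-\sum_ja_j,\qquad\chi(f)=\frac{(f-p)^2}{f(1-f)}.$$
The function $V$ is bounded below, and $V'(\theta)=r(g)$. Since $g-f_j=(1-\alpha_j)(g-h_j)$,
$$\nabla\Phi\cdot\nabla f_j=\alpha_j(f_j-p),\qquad\nabla\Phi\cdot\nabla R=\sum_jP_j\alpha_j\chi(f_j).\tag{9}$$

**Step 1: small gradients.** We show that along any sequence of parameters with $\nabla R\to0$, we have $\alpha_j(f_j-p)\to0$ for all $j$.

Pass to a subsequence on which $g$ and all $\alpha_j$ converge. If the limit of $g$ lies in $(0,1)$, then $\nabla\Phi$ is bounded and (9) proves the claim. By symmetry, it remains to treat $g\to0$. Each $f_j$ then stays away from one, and
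$$\frac{\partial_{a_j}R}{P_j}=\frac{\alpha_j(f_j-p)}{1-f_j}\Big(\frac g{f_j}-1\Big)\to0 .$$
If $f_j$ has a positive limit, the claim follows for $j$, and prompt $j$ contributes $o(1)$ to $\partial_\theta R$. If $f_j\to0$, then $\alpha_j\to1$ and $g/f_j\to1$, so its contribution tends to $-pP_j$. Since $\partial_\theta R\to0$, the second case cannot occur.

In particular, $\Vert\nabla R\Vert$ is bounded away from zero wherever $R$ is bounded away from the finite set
$$\mathcal V=\Big\{\sum_{j\in S}P_j\,\mathrm{KL}(p\Vert h_j):\ S\text{ a set of prompts}\Big\}.$$

**Step 2: each prediction converges.** Put $\rho(s)=R(Z(s))$. Since $\nabla R$ is Lipschitz, $R(\varphi_1(z))\le R(z)-c\Vert\nabla R(z)\Vert^2$. By (F1),
$$\rho(s+1)\le\rho(s)-c\Vert\nabla R(Z(s))\Vert^2+o(1),\qquad\sup_{0\le u\le1}\rho(s+u)\le\rho(s)+o(1).\tag{10}$$
With Step 1, this gives $\liminf\rho<\infty$. It also shows that, for each $v\notin\mathcal V$ and all large $s$, $\rho(s)\le v$ implies $\rho(s+1)\le v$. Taking $v$ slightly above $\liminf\rho$ shows that $\rho$ converges. Then (10) gives $\nabla R(z_t)\to0$.

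By Step 1, $f_j$ approaches the two-point set $\{p,h_j\}$. Its increments tend to zero, so it converges. Each prompt is therefore either *fitted*, meaning $f_j\to p$, or *closed*, meaning $f_j\to h_j$ and $\alpha_j\to0$. In both cases $f_j$ stays away from 0 and 1.

Suppose, for a contradiction, that the set $S$ of closed prompts is nonempty.

**Step 3: closed gates.** Let $\chi_j=\chi(h_j)>0$ and
$$W_j(t)=P_j\sum_{s\le t}\eta_s\,\alpha_j(s-1).$$
The conditional variance of $\Delta a_j$ is $O(\eta^2\alpha_j^2)$. For $j\in S$, (1) and (F2) give
$$a_j(t)=\sum_{s\le t}\Delta W_j(s)\,\frac{(g(s-1)-h_j)(p-h_j)}{h_j(1-h_j)}+o(W_j(t))+O(1).\tag{11}$$
Since $a_j\to-\infty$, it follows that
$$\liminf\,(g-h_j)(p-h_j)\le0\qquad\text{for every }j\in S.\tag{12}$$

**Step 4: the potential.** By (9), the first-order part of $\Delta\Phi$ on prompt $j$ is $-\eta\ell'\alpha_j(f_j-p)$. Its conditional mean over all examples is $-\sum_j\chi(f_j)\Delta W_j$.

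For the second-order part, note that
$$V''(\theta)=pe^{-\theta}+(1-p)e^{\theta}=\frac{p(1-g)^2+(1-p)g^2}{g(1-g)}.$$
This changes by a factor of at most $e^\eta$ during a step. The Taylor remainder is thus nonnegative and at most
$$\tfrac12e^\eta\eta^2(\ell')^2\,g(1-g)\big[p\,\alpha_j^2(1-g)^2+(1-p)\,\alpha_j^2g^2\big].\tag{13}$$
In particular it is $O(\eta^2\alpha_j^2)$.

If every prompt is closed, (F2) now gives $\Phi_t\le-\sum_j(\chi_j-o(1))W_j(t)+O(1)$, so $\Phi$ is bounded above. But $\Phi\to\infty$, because $V$ is bounded below and every $a_j\to-\infty$. Hence some prompt is fitted.

For a fitted prompt, the inequalities $\alpha_jg\le f_j$ and $\alpha_j(1-g)\le1-f_j$ bound the bracket in (13) by $p(1-p)+o(1)$. The conditional mean of $(\ell')^2$ tends to $1/(p(1-p))$, and $g(1-g)\le1/4$. For a closed prompt, (13) is $o(\eta^2)$. Altogether, the remainder has conditional mean at most $(1/8+o(1))\eta^2$.

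Choose $\lambda<2$ with $\eta_t\le\lambda/\sqrt t$ for large $t$. Then $\eta_t\tau_t\le2\lambda^2+o(1)$. Since $\sum_{s\le t}\eta_s/\tau_s\le\log\tau_t+O(1)$,
$$\sum_{s\le t}\eta_s^2\le(2\lambda^2+o(1))\log\tau_t .$$
The martingale part of $\Phi$ has predictable variation $O(\sum_{s\le t}\eta_s^2)$, so by (F2) it is $o(\log\tau_t)$. We conclude that
$$\Phi_t\le-\sum_{j\in S}(\chi_j-o(1))W_j(t)+\Big(\frac{\lambda^2}4+o(1)\Big)\log\tau_t.\tag{14}$$

**Step 5: the cost of a closed gate.** Let $i$ be a fitted prompt. By symmetry between the labels, assume $h_i>p$. Since $f_i\ge\min(g,h_i)$, we have $\limsup g\le p$. By (12), every $j\in S$ then has $h_j<p$. Therefore
$$(g-h_j)(p-h_j)\le(p-h_j)^2+o(1).$$

Fix $j\in S$ and put $b_j(t)=\max_{0\le s\le t}(-a_j(s))\ge0$. Subtracting (11) at the maximizing time from (11) at time $t$ gives
$$\chi_jW_j-a_j\ge b_j-o(W_j)-O(1).$$
Since $a_j<0$ eventually, we also have $\chi_jW_j-a_j\ge\chi_jW_j$. Finally, $\alpha_j(s)\ge e^{-b_j(t)}/2$ for $s\le t$, so $W_j\ge P_j\tau_te^{-b_j}/2$.

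Combine the first two bounds with weights $1-\zeta$ and $\zeta$, for a fixed $\zeta\in(0,1)$, and then use the third:
$$(\chi_j-o(1))W_j-a_j\ \ge\ (1-\zeta)b_j+\frac{\zeta\chi_jP_j}{4}\,\tau_te^{-b_j}-O(1)\ \ge\ (1-\zeta)\log\tau_t-O(1).$$
The last inequality follows by minimizing over $b_j$.

Take $\zeta<1-\lambda^2/4$. Since $S$ is nonempty, (14) yields
$$\sum_{j\notin S}a_j=V-\Phi-\sum_{j\in S}a_j\ge\Big(1-\zeta-\frac{\lambda^2}4-o(1)\Big)\log\tau_t\to\infty .$$
Thus $\max_{j\notin S}\alpha_j\to1$. We have $|g-f_j|\le1-\alpha_j$, and $f_j\to p$ for $j\notin S$, so $g\to p$. This contradicts (12). Every prompt is therefore fitted. ∎

### A.4 Proof of Proposition 1

Under the bi-level update, $\theta$ follows SGD on a positive multiple of $\mathrm{KL}(p\Vert\sigma(\theta))$, whose derivative is $g-p$. The convergence argument in Step 2, with $\mathcal V=\{0\}$, gives $g\to p$.

Let $U_j(t)$ be the sum of $\eta_s\alpha_j(1-\alpha_j)$ over the first $t$ steps. The conditional mean of $\Delta a_j$ is $P_j(\mathrm{KL}(p\Vert h_j)+o(1))\Delta U_j$, and its conditional variance is $o(\Delta U_j)$. By (F2),
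$$a_j=\big(P_j\,\mathrm{KL}(p\Vert h_j)+o(1)\big)U_j+O(1).$$
If $U_j$ were bounded, then $a_j$ would be bounded, and $\tau_t\to\infty$ would force $U_j\to\infty$. Hence $U_j\to\infty$, and so $a_j\to\infty$. ∎
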